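\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\1{\mathbf{1}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\epsilon}
\def\la{\lambda}
\def\ph{\varphi}
\def\LC{\mathcal{L}}
\def\EC{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Power tails under pressure: when stationary coalition sizes lock onto Zipf's law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the kinetic equations of a growing population in which newcomers found coalitions (at rate $\al>0$) or attach to them preferentially, coalitions merge at rates asymptotically linear in the size of the larger party (with slope $c$), and a principal dissolves coalitions of size of order $K$ and above into single agents. For every stationary state we find the exponent of the power law in the range $1\ll k\ll K$. If $c\le\al$, the principal cannot change it. If $c>\al$, it depends on her policy only through the limiting dissolution rate $b_\infty$. It decreases until $b_\infty=(c-\al)/2$ and then stays exactly at Zipf's value, however strong the pressure. In particular, for $c>\al$ every such policy that prevents condensation produces Zipf's law, up to a logarithmic factor. For the additive merging kernel and $c>\al$ we show that the Zipf state is, as $K\to\infty$, the turnpike of a principal who maximizes the number of agents caught. If in addition all newcomers enter singly, we prove that the stationary states under sufficiently rare random inspections are locally exponentially stable.
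\end{abstract}

\section{Introduction}

\subsection{Aims and content of the paper}

In \cite{Ko}, Kolokoltsov proposed to combine preferential attachment with the merging and splitting of coalitions, all under the control of a major player (the principal). The main text of that paper ends with a question: to what extent can the principal control the stationary solutions of the resulting kinetic equations, and in particular their power tails and Zipf's law?

We answer this question when two conditions hold. First, the rate at which a large coalition absorbs a much smaller one is asymptotically proportional to its own size (condition \eqref{kernel}). Second, the principal acts by dissolving large coalitions into single agents, at a size-dependent rate $b_k$ that has a limit $b_\infty\in[0,\infty]$ and is small below some scale $K$ (condition \eqref{scale}).

Let $\al>0$ be the rate at which new coalitions are founded, $\be\ge0$ the rate of preferential attachment and $c>0$ the intensity of merging. Write $x_k\approx k^{-1-p}$ for the frequency of coalitions of size $k$, so that Zipf's law is $p=1$. Our main result, Theorem \ref{thtail}, says that in the range $1\ll k\ll K$ every stationary state has the exponent
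\begin{equation}
\label{response}
p=\frac{\al+\be}{\be+c}\quad\text{if } c\le\al,
\qquad
p=\max\left\{1,\ \frac{\be+c-b_\infty}{\al+\be+b_\infty}\right\}\quad\text{if } c>\al,
\end{equation}
where the second expression means $1$ if $b_\infty=\infty$. Without pressure, Zipf's law thus requires the coincidence $c=\al$. Under pressure it holds whenever $c\ge\al$ and $b_\infty\ge (c-\al)/2$. No parameter has to be tuned, and the law appears at sizes that the principal hardly touches.

If $c>\al$ and the rates $b_k$, $k>K$, are bounded below by a constant exceeding $(c-\al)/2$, we obtain the whole profile (Theorem \ref{thprofile}):
\begin{equation}
\label{profile}
x_k\sim\frac{2\be+c+\al}{2c\,k^2}\left(\frac{\pi}{\log K\,\sin(\pi\log k/\log K)}\right)^2,
\qquad \min(k,K/k)\to\infty .
\end{equation}
It depends on no other feature of the kernel or of the policy.

Section \ref{secstat} contains these results. The next two sections treat dynamics, for the additive kernel and $c>\al$. In Section \ref{secforward} the principal is forward-looking, may act only above $K$, and is paid for each member of a dissolved coalition. For large $K$ and long horizons, every nearly optimal strategy keeps each frequency $x_k$ close to its Zipf value most of the time. In Section \ref{secstab} she merely inspects agents at random, at a small rate. For $\be=0$ we prove that the resulting stationary states, which obey \eqref{profile}, are locally exponentially stable. The Appendix contains the standard facts that we use and a lemma on the zeros of Laplace transforms.

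Several questions remain. (1) We prove neither uniqueness nor global attraction of stationary states, and stability is shown only in the case just mentioned. (2) We work throughout with the kinetic equations and do not treat the approximating Markov chains. (3) Policies that split a coalition into large pieces are not covered.

\subsection{Related work on power tails and coagulation}

Laws of large numbers for controlled coalition building with bounded coefficients on finite horizons are proved in \cite{Ko} and \cite{CK}. Finite-horizon optimal control of coagulation--fragmentation is studied in \cite{Sa}. A turnpike theorem for a principal facing finitely many strategies is given in Section 3.5 of \cite{KM}.

The classical derivations of Zipf's law start from proportional growth, and the exponent is the ratio of a death rate to a growth rate. The value $1$ arises in a limit, such as rare innovation \cite{Si} or a vanishing minimal size \cite{Ga}, or under a balance condition, which \cite{MSS} relates to maximal sustainable growth. The same ratio governs our model. What we add is that merging and pressure force the balance. Bank mergers were modeled by coagulation in \cite{PA}.

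Rare dissolution of large clusters is a known route to self-organized criticality. For the multiplicative kernel this was proved by R\'ath and T\'oth \cite{RT}, and the stationary exponent is $p=3/2$. Our kernels lie on the border between local and non-local coagulation. With a source and no removal they have no stationary states \cite{FLNV}.

The closest work we know is \cite{CDRSZ}, on closed systems with collisional shattering. There logarithmic corrections to scaling on this border are found by exact solutions for special kernels and by formal asymptotics, and the form $(k\log k)^{-2}$ should be regarded as anticipated by that work. It also occurs at the tuned percolation threshold of growing networks \cite{DMS}. The sine in \eqref{profile} and the correction \eqref{yield} below are analogues of the Brunet--Derrida formulas for fronts with a cutoff \cite{BD}. We are not aware of an earlier derivation of \eqref{response}, or of a proof of such asymptotics for a general class of kernels.

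Without detailed balance, stationary states need not be stable, as the oscillations in \cite{BCJRZ} show. Stability results for other classes of coefficients can be found in \cite{FM} and \cite{BT}.

\subsection{Informal description of the mechanism}

One can think of firms facing an antitrust authority, or of criminal groups facing the police. Fix an intermediate size $k$, and let $u$ be the share of agents in coalitions larger than $k$. A coalition of size $k$ grows at the relative rate $\be+c(1-u)$, by attracting newcomers and absorbing smaller coalitions. The frequency of such coalitions decays at the rate $\al+\be+cu$, through the growth of the population and absorption by larger ones. The exponent $p$ is the ratio of the second rate to the first.

If $p<1$, the share of agents per octave of sizes increases geometrically, which cannot continue over many octaves. If $p>1$, almost nothing arrives at the scale $K$ from below. The share $u$ must then be held by a condensate, that is, by coalitions that have outgrown all finite scales and live on small ones. When the pressure is too strong for such a condensate to hold this share, only $p=1$ is left.

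\section{Stationary states under pressure}
\label{secstat}

\subsection{The kinetic equations}

Let $x_k$ be the number of coalitions of size $k\ge1$ divided by the current number of agents, and let $v_k=kx_k$. A \emph{state} is a non-negative sequence $x$ with $\theta=1-\sum_k v_k\ge0$. The number $\theta$ is the share of the condensate, and
\[
u_n=\theta+\sum_{k>n}v_k
\]
is the share of agents above size $n$.

Per agent, newcomers found new coalitions at rate $\al>0$ and join existing ones, in proportion to size, at rate $\be\ge0$. The merging kernel $C_{jk}$ is symmetric. Throughout we assume that, for some $c,A>0$ and $\de\in(0,1]$,
\begin{equation}
\label{kernel}
C_{jk}\ge k/A,\qquad |C_{jk}-ck|\le Aj^{\de}k^{1-\de}\qquad (j\le k).
\end{equation}
The basic example is the additive kernel $c(j+k)$, which the merging rule of \cite{Ko} produces when its weights are equal and the payoff is linear in the size. Other examples are $c\max(j,k)$ and $c(j^{1/3}+k^{1/3})^3$.

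A \emph{policy} is a sequence of rates $b_k\in[0,\infty)$ having a limit $b_\infty\in[0,\infty]$. The members of a dissolved coalition become singletons. The kinetic equations are $\dot x_k=f_k$, where $x_0=0$ and
\begin{equation}
\label{kin}
\begin{split}
f_k={}&(\al+\ph)\1_{k=1}+\be[(k-1)x_{k-1}-kx_k]-(\al+\be+b_k)x_k\\
&+\frac12\sum_{j<k}C_{j,k-j}x_jx_{k-j}-x_k\Big(\sum_jC_{jk}x_j+c\theta\Big),
\end{split}
\end{equation}
\begin{equation}
\label{phi}
\ph=\sum_k b_kv_k+b_\infty\theta\qquad(\infty\cdot0=0).
\end{equation}
The term $-(\al+\be)x_k$ comes from the normalization by a growing population. The terms with $\theta$ extend the rates by continuity to infinite size. We call $\ph$ the \emph{yield}. A state is \emph{stationary} if $\ph<\infty$ and all $f_k$ vanish.

A policy \emph{has scale} $K$, an integer $K\ge2$, if
\begin{equation}
\label{scale}
b_k\le A(k/K)^{\de}\qquad(k\le K).
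\end{equation}
Examples are the threshold policy $b_k=b\1_{k>K}$ and random inspection $b_k=\ep k$, with $K$ of order $1/\ep$. We set
\[
u_*=\frac{c-\al}{2c},\qquad b_*=cu_*,\qquad \ph_*=cu_*^2,\qquad V=\be+\frac{c+\al}{2},
\]
\[
w_n=u_n-u_*,\qquad V_n=\be+c(1-u_n)=V-cw_n,\qquad q=\ph-\ph_*,
\]
\[
L=\log K,\qquad d(k)=1+\min(\log k,\log(K/k)).
\]
Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\al,\be,c,A,\de$. Asymptotic relations are uniform over kernels, policies and stationary states with these parameters.

\subsection{Balance relations and the condensate}

Let us regard the larger party of a merger as surviving, with ties broken evenly. A coalition of size $k$ then gains $j\le k$ members at the rate $r_{kj}$, and is lost at the rate $D_k+b_k$, where
\[
r_{kj}=C_{jk}x_j(\1_{j<k}+\tfrac12\1_{j=k})+\be k\1_{j=1},
\qquad
D_k=\al+\be+c\theta+\sum_{j>k}C_{jk}x_j+\tfrac12C_{kk}x_k .
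\]
With $r_{kj}=0$ for $j>k$, equation \eqref{kin} becomes
\begin{equation}
\label{kin2}
f_k=(\al+\ph)\1_{k=1}+\sum_{j<k} r_{k-j,j}x_{k-j}-x_k\Big(\sum_jr_{kj}+D_k+b_k\Big).
\end{equation}
Our main tool is the flux of agents carried past size $n$ by surviving coalitions:
\begin{equation}
\label{flux}
M_n=\sum_{k\le n<k+j}(k+j)\,r_{kj}x_k\quad(n\ge1),\qquad M_0=\al+\ph .
\end{equation}
Only sizes $k>n/2$ contribute to it. Errors will be measured by
\[
e_n=n^{-\de}+\sum_j v_j\min(j/n,n/j)^{\de}.
\]
Clearly $v_n\le e_n\le 2$, $e_n\to0$ and $\sum_n e_n/n\lesssim1$. Let $g_k=k^{-1}\sum_j jr_{kj}$ be the relative growth rate. By \eqref{kernel},
\begin{equation}
\label{rates}
g_k=V-cw_k+O(e_k),\qquad D_k=V+cw_k+O(e_k),\qquad k^{-2}\sum_jj^2r_{kj}\lesssim e_k .
\end{equation}

\begin{lemma}
\label{lembal}
For any state and any finite value of $\ph$ in \eqref{kin},
\begin{equation}
\label{bal1}
kf_k=M_{k-1}-M_k+v_k(g_k-D_k-b_k),
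\end{equation}
\begin{equation}
\label{bal2}
\sum_{k\le n}kf_k=q+cw_n^2-M_n-E_n-\sum_{k\le n}b_kv_k ,
\end{equation}
where $E_n=\sum_{k\le n<j}v_kx_j(C_{jk}-cj)$. Moreover, $|E_n|\le Ae_n^2$ and $\sum_{n\ge1} M_n/n\lesssim1$.
\end{lemma}

\begin{proof}
The difference $M_k-M_{k-1}$ equals $x_k\sum_j(k+j)r_{kj}$ minus $k$ times the gain terms of \eqref{kin2}. This gives \eqref{bal1}. In $\sum_{k\le n}v_k(g_k-D_k)$ the mergers with both sizes at most $n$ cancel, leaving $-(\al+cu_n)(1-u_n)-E_n$. Since $\al u-cu(1-u)=c(u-u_*)^2-\ph_*$, we get \eqref{bal2}. The bound on $E_n$ follows from \eqref{kernel} and $(k/j)^\de=(k/n)^\de(n/j)^\de$. Finally, a pair $(k,j)$ contributes to exactly $j$ of the numbers $M_n$, each with $n\ge k\ge(k+j)/2$. Hence $\sum_nM_n/n\le2\sum_kv_kg_k\lesssim1$.
\end{proof}

\begin{theorem}
\label{thexist}
Under \eqref{kernel}, every policy has a stationary state. In each stationary state all $x_k$ are positive and $\theta=(c-\al-b_\infty)_+/c$.
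\end{theorem}

\begin{proof}
Keep the equations for $k\le N$, put $x_j=0$ for $j>N$, and replace $b_\infty$ by $b_N$. The simplex $\{x\ge0,\ \theta\ge0\}$ is invariant: $f_k\ge0$ when $x_k=0$, and $\sum_{k\le N}kf_k=-M_N\le0$ when $\theta=0$. By Brouwer's theorem there is a rest point $x^N$. Its yield $\ph^N$ is bounded in $N$, because $f_1=0$.

Pass to a subsequence along which $x^N\to x$ coordinatewise and $\ph^N\to\ph$. The probability measures $(v^N,\theta^N)$ then converge weakly on $\{1,2,\dots,\infty\}$. Since $C_{jk}/j\to c$ as $j\to\infty$, all $f_k$ vanish in the limit. If $b_\infty<\infty$, then \eqref{phi} also passes to the limit. If $b_\infty=\infty$, the bound on $\ph^N$ gives $\theta=0$, and \eqref{phi} follows from \eqref{bal2}, because $E_n\to0$ and $\liminf M_n=0$.

Now let $x$ be any stationary state. Positivity follows from \eqref{kin2} by induction. If $b_\infty=\infty$, then $\theta=0$ because $\ph<\infty$. Otherwise the same passage to the limit in \eqref{bal2} gives $\theta(b_\infty+c\theta-c+\al)=0$. It remains to exclude $\theta=0$ when $b_\infty<c-\al$. In that case $g_k-D_k-b_k\to c-\al-b_\infty>0$. By \eqref{bal1} the positive sequence $M_k$ would eventually increase, contradicting $\liminf M_k=0$.
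\end{proof}

\subsection{The response of the tail}

Put $w_\infty=\theta-u_*$. By Theorem \ref{thexist}, the exponent \eqref{response} can be written as
\begin{equation}
\label{pw}
p=\frac{V+c(w_\infty)_+}{V-c(w_\infty)_+}.
\end{equation}

\begin{theorem}
\label{thtail}
Assume \eqref{kernel}. There is $k_0=k_0(\al,\be,c,A,\de)$ such that the following holds for every stationary state of every policy of scale $K$, with $p$ given by \eqref{response}.

(i) If $p>1$, then $x_k\asymp k^{-1-p}$ for $k_0\le k\le K/k_0$, with constants depending also on $p$.

(ii) If $p=1$, that is, if $c\ge\al$ and $b_\infty\ge b_*$, then $|\ph-\ph_*|\lesssim L^{-2}$ and
\begin{equation}
\label{zipfbounds}
\frac{1}{(k\log k)^2}\lesssim x_k\lesssim\frac1{(k\,d(k))^2},\qquad |u_k-u_*|\lesssim\frac1{d(k)}
\qquad(k_0\le k\le K/k_0).
\end{equation}
Moreover,
\begin{equation}
\label{zipf}
x_k\sim\frac{V}{c\,(k\log k)^2}\qquad\text{as } k\to\infty,\ \ \frac{\log k}{\log K}\to0 .
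\end{equation}
\end{theorem}

\begin{remark}
(i) For $c>\al$, a policy prevents condensation exactly when $b_\infty\ge2b_*$. All such policies fall under (ii). (ii) The estimates are uniform. Hence they also apply when $C_{jk}$ and $b_k$ depend on the state, as they do for a best response principal, provided that the values at the stationary state satisfy our assumptions.
\end{remark}

We prepare the proof by four lemmas. In all of them $x$ is a stationary state of a policy of scale $K$, and $\mu_k=v_k/M_k$. The first lemma shows that $M_k-cw_k^2$ is a first integral, up to bounded factors.

\begin{lemma}
\label{lemint}
We have $x_1\asymp M_1\asymp V_k\asymp1$, $M_k\lesssim1$ and
\begin{equation}
\label{vM}
kv_k\lesssim\min(M_{k-1},M_k)\quad(k\ge1),\qquad |\log(M_k/M_{k-1})|\lesssim1/k\quad(2\le k\le K).
\end{equation}
There are numbers $\rho_k\asymp1$ and $\rho_k'\asymp1$ such that, for all $k\ge2$,
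\begin{equation}
\label{star}
\rho_kM_k-\rho_{k-1}M_{k-1}=\rho_k'\big[c(w_k^2-w_{k-1}^2)-\1_{k>K}b_kv_k\big].
\end{equation}
\end{lemma}

\begin{proof}
The equation $f_1=0$ gives $\al\le\al+\ph\lesssim x_1$. Therefore $V_k\asymp1$, $r_{k1}\gtrsim k$ and $M_1=2r_{11}x_1\asymp1$. By \eqref{flux}, $M_k\ge kr_{k1}x_k$. Also, $M_{k-1}$ is at least $k$ times the gain terms of \eqref{kin2}, and by stationarity these are at least $r_{k1}x_k$. This proves the first bound in \eqref{vM}. By \eqref{bal1} and \eqref{rates},
\begin{equation}
\label{diff}
M_k-M_{k-1}=-v_k\big(2cw_k+b_k+O(e_k)\big).
\end{equation}
This gives $M_k\lesssim1$ and the second bound in \eqref{vM}.

Next, $w_k^2-w_{k-1}^2=-v_k(2w_k+v_k)$. So $M_k-M_{k-1}$ differs from the bracket in \eqref{star} by an error of size at most $\eta_k\min(M_{k-1},M_k)$, where $\eta_k\lesssim(e_k+b_k\1_{k\le K})/k$. In particular $\sum_k\eta_k\lesssim1$. Write this error as $\eta_k^+M_{k-1}-\eta_k^-M_k$ with $0\le\eta_k^\pm\le\eta_k$. Then \eqref{star} holds with $\rho_1=1$, $\rho_k'=\rho_{k-1}/(1+\eta_k^+)$ and $\rho_k=\rho_k'(1+\eta_k^-)$.
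\end{proof}

The next lemma allows us to think of $\sum_{k\le n}\mu_k$ as the time a surviving coalition needs to reach size $n$.

\begin{lemma}
\label{lemclock}
For $n\le K$ we have $\sum_{k\le n}V_k\mu_k=\log n+O(1)$.
\end{lemma}

\begin{proof}
By \eqref{flux},
\[
\sum_{l\le n}\frac1l=\sum_{k\le n}\sum_{j\le k}r_{kj}x_k\sum_{l=k}^{\min(n,k+j-1)}\frac{k+j}{lM_l}.
\]
By \eqref{vM}, each term of the inner sum is $M_k^{-1}(1+O(j/k))$, and $x_k/M_k=\mu_k/k\lesssim k^{-2}$. The inner sum has exactly $j$ terms unless $k>n/2$. Using \eqref{rates}, the right-hand side is therefore
\[
\sum_{k\le n}\mu_k(g_k+O(e_k))+O\Big(\sum_{n/2<k\le n}\mu_kg_k\Big).
\]
Since $g_k=V_k+O(e_k)$ and $\mu_k\lesssim1/k$, this equals $\sum_{k\le n}V_k\mu_k+O(1)$.
\end{proof}

The two bounds below correspond to the two halves of the informal argument in the Introduction. The first is a blow-up estimate of Keller--Osserman type.

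\begin{lemma}
\label{lemapriori}
For $1\le n\le K$,
\begin{equation}
\label{apriori}
M_n\lesssim d(n)^{-2},\qquad w_n^2-(w_\infty)_+^2\lesssim M_n,
\end{equation}
\begin{equation}
\label{riccati}
M_n=cw_n^2+q+O(d(n)^{-4}).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $w_k$ decreases strictly from $w_0>0$ to $w_\infty$.

Suppose first that $w_n\le0$. For $n<k\le K$, \eqref{star} gives
\[
M_k\gtrsim M_n+w_k^2-w_n^2\ge M_n+(w_n-w_k)^2 .
\]
Consequently
\[
\sum_{n<k\le K}\mu_k=\sum_{n<k\le K}\frac{w_{k-1}-w_k}{M_k}
\lesssim\int_0^\infty\frac{d\xi}{M_n+\xi^2}\lesssim M_n^{-1/2},
\]
and Lemma \ref{lemclock} yields $1+\log(K/n)\lesssim M_n^{-1/2}$. Let $N\le n$ be the first index with $w_N\le0$. Then $|w_N|\le v_N\lesssim M_N$, and $M_n\gtrsim M_N+w_n^2-w_N^2$ by \eqref{star}. Hence $w_n^2\lesssim M_n$.

Suppose now that $w_n>0$. For $2\le k\le n$, \eqref{star} and \eqref{vM} give $M_k\asymp M_{k-1}\gtrsim M_n+(w_{k-1}-w_n)^2$. The same integral yields $1+\log n\lesssim M_n^{-1/2}$. Next take any $N\ge n$ with $w_N>0$, possibly beyond $K$. The pressure term in \eqref{star} is non-positive, so
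\[
M_N+w_n^2-w_N^2\lesssim M_n .
\]
If $w_\infty\ge0$, let $N\to\infty$. Otherwise take the last such $N$, for which $w_N\le v_{N+1}\lesssim M_N$. This completes the proof of \eqref{apriori}.

It follows that
\begin{equation}
\label{vbound}
v_j\lesssim j^{-1}d(j)^{-2}\qquad(j\le K).
\end{equation}
Since $d(n)\le d(j)(1+|\log(j/n)|)$, and since the sizes $j>K$ contribute at most $(n/K)^\de$ to $e_n$, we get $e_n\lesssim d(n)^{-2}$. Also $\sum_{k\le n}b_kv_k\le A(n/K)^\de e_n\lesssim d(n)^{-4}$. Now \eqref{riccati} follows from \eqref{bal2}.
\end{proof}

To pass from fluxes to individual frequencies we adapt the classical compactness proof of the renewal theorem.

\begin{lemma}
\label{lemlocal}
As $d(n)\to\infty$, we have $n^2x_n\sim M_n/V_n$.
\end{lemma}

\begin{proof}
Take any sequence of kernels, policies, stationary states and indices $n$ with $d(n)\to\infty$. By \eqref{vM}, $k^2x_k/M_n\lesssim1$ for $n/3\le k\le2n$, and $x_j\lesssim j^{-2}$ for all $j$. Along a subsequence,
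\[
x_j\to\bar x_j\quad(j\ge1),\qquad n^2x_{n+i}/M_n\to z_i\quad(i\in\mathbf Z),
\]
where $(z_i)$ is bounded. By \eqref{kernel}, $r_{n+i,j}/n\to a_j=c\bar x_j+\be\1_{j=1}$, and $a_1>0$. Multiply the equation $f_{n+i}=0$ by $n/M_n$. The $j$th terms of both sums in \eqref{kin2} are then $O(j^{-2})$, so in the limit
\[
\sum_ja_j(z_{i-j}-z_i)=0 .
\]
By the Choquet--Deny theorem (see the Appendix), all $z_i$ equal one number $z$.

Now divide \eqref{flux} by $M_n$ and group the terms according to $j\le n$. The $j$th group tends to $ja_jz$ and is $O(v_j)$. By \eqref{vbound},
\[
\sum_{J<j\le n}v_j\lesssim 1/\log J+1/d(n).
\]
Hence $z\sum_jja_j=1$. The same bound shows that $V_n=\be+c\sum_{j\le n}v_j\to\sum_jja_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thtail}]
By Lemma \ref{lemlocal} we can fix $k_0\ge2$ so that $k^2x_k\asymp M_k$ for $k_0\le k\le K/k_0$.

(i) Here $w_\infty>0$. By \eqref{vM} and \eqref{diff}, $\log M_n=-2c\sum_{k\le n}w_k\mu_k+O(1)$ for $n\le K$. The sequence $w_k/V_k$ is monotone and bounded. Summation by parts and Lemma \ref{lemclock} therefore give
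\begin{equation}
\label{logM}
\log M_n=-\sum_{k\le n}\frac{2cw_k}{V-cw_k}\,\frac1k+O(1).
\end{equation}
By \eqref{pw}, the first fraction is at least $p-1$, so $M_n\lesssim n^{1-p}$. Then \eqref{apriori} gives $0\le w_n-w_\infty\lesssim n^{1-p}/w_\infty$. Substituting this in \eqref{logM}, we obtain $M_n\asymp n^{1-p}$.

(ii) Here $w_\infty\le0$, so $w_k^2\lesssim M_k\lesssim d(k)^{-2}$ for $k\le K$. This proves the upper bounds in \eqref{zipfbounds}. Taking $n=\lfloor\sqrt K\rfloor$ in \eqref{riccati} gives $|q|\lesssim L^{-2}$. Put $Z_k=(\rho_kM_k)^{-1/2}$. By \eqref{star} and \eqref{vM},
\begin{equation}
\label{lip}
|Z_k-Z_{k-1}|\lesssim M_k^{-3/2}v_k(|w_k|+|w_{k-1}|)\lesssim\mu_k\lesssim1/k\qquad(2\le k\le K).
\end{equation}
Since $Z_1\asymp1$, we get $M_k\gtrsim(1+\log k)^{-2}$. This is the lower bound in \eqref{zipfbounds}.

Finally let $k\to\infty$ with $\log k=o(L)$, and put $m=\lfloor\exp\sqrt{\log k}\rfloor$. For $m\le l\le k$ we have $M_l\asymp(\log l)^{-2}$, which dominates both $q$ and the error in \eqref{riccati}. Thus $M_l\sim cw_l^2$ and $V_l\to V$, and Lemma \ref{lemlocal} gives $v_l\sim cw_l^2/(Vl)$. In particular $w_{l-1}\sim w_l$, and
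\[
\frac1{w_l}-\frac1{w_{l-1}}=\frac{v_l}{w_lw_{l-1}}\sim\frac{c}{Vl}.
\]
As $|1/w_m|\asymp\log m=o(\log k)$, summation gives $w_k\sim V/(c\log k)$. This implies \eqref{zipf}.
\end{proof}

\subsection{The full profile}

\begin{theorem}
\label{thprofile}
Assume \eqref{kernel} and $c>\al$, and fix $b>b_*$. Consider the policies of scale $K$ with $b_k\ge b$ for all $k>K$. Uniformly over their stationary states, \eqref{profile} holds as $\min(k,K/k)\to\infty$, and
\begin{equation}
\label{yield}
\ph=\frac{(c-\al)^2}{4c}+(1+o(1))\frac{\pi^2V^2}{c\log^2K}\qquad(K\to\infty).
\end{equation}
\end{theorem}

\begin{remark}
As a function of $y=\log k$, the limiting density $\varrho=k^2x_k$ solves Liouville's equation $(\log\varrho)''=2c\varrho/V$ on $(0,L)$ and blows up at both ends. The details of the kernel and of the policy affect only the two boundary layers.
\end{remark}

\begin{proof}
Constants may now depend on $b$, and $K$ is large. Theorem \ref{thtail}(ii) applies, so
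\[
bu_K\le\ph\le b_*u_*+O(L^{-2}).
\]
Hence $w_K$ is negative and bounded away from zero, and $M_K\asymp1$ by \eqref{apriori}. Using \eqref{lip} from both ends, we obtain
\[
M_k\asymp d(k)^{-2}\qquad(1\le k\le K).
\]
Let $N\le K$ be the first index with $w_N\le0$. By \eqref{star} and \eqref{vM}, $M_N\lesssim M_k$ for $1\le k\le K$. Thus $d(N)\asymp L$. Since $|w_N|\le v_N\lesssim M_N$, relation \eqref{riccati} at $n=N$ shows that $q$ is positive and $q\asymp L^{-2}$.

Define $t_k\in(0,\pi)$ by $\cot t_k=w_k\sqrt{c/q}$, and let $\omega=\sqrt{cq}/V\asymp1/L$. As $d(k)\to\infty$, \eqref{riccati} gives
\begin{equation}
\label{sine}
M_k\sim cw_k^2+q=q/\sin^2t_k .
\end{equation}
In particular $\sin t_k\asymp d(k)/L$. Since $v_k=o(M_k)$ and $V_k\to V$, Lemma \ref{lemlocal} gives
\[
t_k-t_{k-1}=\int_{w_k}^{w_{k-1}}\frac{\sqrt{cq}\,dw}{cw^2+q}\sim\sqrt{cq}\,\mu_k\sim\frac{\omega}{k}.
\]
Given $k$ with $d(k)\to\infty$, put $m=\lfloor\exp\sqrt{d(k)}\rfloor$ and $m'=\lfloor K/m\rfloor$. Then $m<N<m'$, so both $t_m$ and $\pi-t_{m'}$ are $O(\sqrt{d(k)}/L)$. Summing the increments from $m$ to $k$ and from $k$ to $m'$, we find
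\[
t_k\sim\omega\log k,\qquad \pi-t_k\sim\omega\log(K/k).
\]
Adding these relations gives $\omega L\to\pi$, which is \eqref{yield}. They also give $\sin t_k\sim\sin(\pi\log k/L)$. Now \eqref{profile} follows from \eqref{sine} and Lemma \ref{lemlocal}.
\end{proof}

\section{A forward-looking principal}
\label{secforward}

From now on $C_{jk}=c(j+k)$ and $c>\al$. Suppose that the principal may not touch coalitions of size at most $K$, and that she collects a unit fine from every member of a coalition she dissolves. She may change her policy in time in any way.

By an \emph{admissible evolution} we mean a measurable family of states $x(t)$ and policies $b(t)$ with $b_k(t)=0$ for $k\le K$, such that $\ph$ is locally integrable and each $x_k$ is absolutely continuous, with $\dot x_k=f_k$ almost everywhere. Write $\langle\cdot\rangle_T$ for the time average over $[0,T]$. The payoff of the principal is $\langle\ph\rangle_T$.

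Put $\nu^*=(\al+\ph_*)/(\al+\be+c)$ and $a_k=\al+\be+c+(\be+c\nu^*)k$. Define the \emph{Zipf state} $x^*$ recursively by
\[
a_kx_k^*=(\al+\ph_*)\1_{k=1}+\be(k-1)x^*_{k-1}+\frac{ck}2\sum_{j<k}x^*_jx^*_{k-j}.
\]

\begin{theorem}
\label{thturnpike}
Let $C_{jk}=c(j+k)$ and $c>\al$.

(i) Every admissible evolution satisfies $\langle\ph\rangle_T\le\ph_*+O(1/T+1/L)$.

(ii) Under the policy $b_k=b_*\1_{k>K}$ there is an evolution from every initial state, and every such evolution satisfies $\liminf_{t\to\infty}\ph(t)\ge\ph_*$.

(iii) If an admissible evolution has $\langle\ph\rangle_T\ge\ph_*-\eta$ with $\eta\ge0$, then
\[
\langle|x_k-x_k^*|\rangle_T\le \Gamma_k\,(\eta+1/T+1/L)^{1/2}\qquad(k\le K),
\]
where $\Gamma_k$ depends only on $k,\al,\be,c$.

(iv) $x_k^*\sim V/(c\,k^2\log^2k)$ as $k\to\infty$.
\end{theorem}

\begin{remark}
On average over scales, the share of large coalitions behaves like a logistic stock under harvesting, and $\ph_*$ is its maximum sustainable yield in the sense of \cite{Cl}. The stock level $u_*$ that maximizes the yield is the level at which the exponent equals one.
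\end{remark}

\begin{proof}
(i) Put
\[
H=\sum_{n\le K}\frac1n,\qquad \xi=-\frac1H\sum_{n\le K}\frac{w_n}n,\qquad S=\frac1H\sum_{n\le K}\frac{w_n^2}n,
\]
so that $\xi^2\le S\le1$. The left-hand side of \eqref{bal2} is $-\dot w_n$. Averaging over $n$ and using the bounds of Lemma \ref{lembal}, we get
\begin{equation}
\label{xi}
\dot\xi=\ph-\ph_*+cS+O(1/L).
\end{equation}
Hence $\langle\ph\rangle_T+c\langle S\rangle_T=\ph_*+O(1/T+1/L)$, which proves (i).

(ii) Existence follows from the truncation used for Theorem \ref{thexist} and the Arzel\`a--Ascoli theorem, since each $f_k$ is now bounded and weakly continuous. For this policy $\ph=cu_*u_K$, and for the additive kernel $E_K\ge0$. So \eqref{bal2} gives
\[
\dot u_K=cu_K(u_*-u_K)+M_K+E_K\ge cu_K(u_*-u_K).
\]
By induction on $k$, all $x_k(t)$ are positive for $t>0$, and so is $u_K(t)$. Thus $\liminf u_K\ge u_*$.

(iii) Let $\Delta=\eta+1/T+1/L$; we may assume $\Delta\le1$. By the proof of (i), $\langle\sqrt S\rangle_T\lesssim\sqrt\Delta$. We shall use an elementary fact: if $|z|\lesssim1$ and $\dot z=-az+h$ with a constant $a>0$, then
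\begin{equation}
\label{filter}
a\langle|z|\rangle_T\le\langle|h|\rangle_T+O(1/T).
\end{equation}

We first control the number of coalitions $\nu=\sum_kx_k$. For the additive kernel $\sum_kD_kx_k=(\al+\be+c)\nu$. Also $D_k\lesssim1$ and $\sum_{k>l}x_k\le1/l$. Summing \eqref{kin2}, we obtain for $l\le K$
\[
\frac{d}{dt}\sum_{k\le l}x_k=\al+\ph-(\al+\be+c)\nu+O\big((1+M_l)/l\big).
\]
Let $\tilde\nu$ be the arithmetic mean of $\sum_{k\le l}x_k$ over $K/2<l\le K$. Then $|\tilde\nu-\nu|\le2/K$, and the mean of the errors is $O(1/K)$ by Lemma \ref{lembal}. By \eqref{xi}, the function $z=\tilde\nu-\nu^*-\xi$ satisfies
\[
\dot z=-(\al+\be+c)z+O(\sqrt S+1/L).
\]
Hence $\langle|\nu-\nu^*|\rangle_T\lesssim\sqrt\Delta$ by \eqref{filter}.

For $k\le K$, the total loss rate in \eqref{kin} equals $a_k+ck(\nu-\nu^*)$. So $z_k=x_k-x_k^*-\xi\1_{k=1}$ satisfies
\[
\dot z_k=-a_kz_k+O_k\Big(\sqrt S+1/L+|\nu-\nu^*|+\sum_{j<k}|x_j-x_j^*|\Big).
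\]
Now (iii) follows from \eqref{filter} by induction on $k$.

(iv) For each $K$ take a stationary state of the policy in (ii). It is an admissible evolution with $\ph\ge\ph_*$. By (iii) with $T\to\infty$, these states converge coordinatewise to $x^*$ as $K\to\infty$. It remains to use \eqref{zipf}, which is uniform in $K$.
\end{proof}

\section{Stability under random inspection}
\label{secstab}

The policy of Theorem \ref{thturnpike}(ii) requires knowledge of $c-\al$. Consider now a principal who knows nothing about the parameters. She inspects each agent at a small rate $\ep$ and dissolves that agent's coalition, so that $b_k=\ep k$. Theorem \ref{thprofile} applies with $K=\lceil c/\ep\rceil$ and $b=c$, and there is no condensate. We write $\|y\|_m=\sum_kk^m|y_k|$ and denote the corresponding sequence space by $\ell_m$.

\begin{theorem}
\label{thstab}
Let $\be=0$, $C_{jk}=c(j+k)$, $c>\al>0$ and $b_k=\ep k$. There is $\ep_0>0$ such that for $\ep<\ep_0$ every stationary state $x$ is locally exponentially stable in $\ell_2$. That is, there are $\eta,\varkappa,\Gamma>0$, depending on $\ep$ and $x$, such that from every state $x(0)$ with $\theta=0$ and $\|x(0)-x\|_2\le\eta$ there starts a solution with $\theta\equiv0$ and
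\[
\|x(t)-x\|_2\le \Gamma e^{-\varkappa t}\|x(0)-x\|_2 .
\]
It is unique among such solutions that are continuous in $\ell_2$ and locally integrable in $\ell_3$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to eigenvalues.} In this step constants may depend on $\ep$ and $x$.

All moments of $x$ are finite. Indeed, let $G_k=\min(k,N)^m$. For $j\le k$ we have $G_{k+j}-G_k\le2^mG_k\,j/k$. Testing \eqref{kin2} against $G$ gives $\sum_k(\ep k-2^mg_k)G_kx_k\le\al+\ph$, and we let $N\to\infty$.

Consider \eqref{kin} and \eqref{phi} with the terms containing $\theta$ omitted. On $\ell_3$ these equations give $\sum_kkf_k=\al(1-\sum_kkx_k)$, so unit mass is preserved. The deviation $y=x(t)-x$ satisfies $\dot y=\LC y+Q(y,y)$, where $Q$ is the symmetric bilinear merging operator and
\begin{equation}
\label{bilinear}
\|Q(y,z)\|_2\lesssim\|y\|_2\|z\|_3+\|y\|_3\|z\|_2 .
\end{equation}
With $\nu=\sum_kx_k$, we have
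\[
(\LC y)_k=-(\ep+c\nu)ky_k+(\mathcal By)_k,\qquad \|\mathcal By\|_2\le c\nu\|y\|_3+C_0\|y\|_2 .
\]
Indeed, the only part of $\mathcal B$ that is unbounded on $\ell_2$ is $c\sum_{j<k}x_j(k-j)y_{k-j}$. Since $c\nu<\ep+c\nu$, fact (b) of the Appendix shows that $\LC$, with domain $\ell_3$, generates a strongly continuous semigroup on $\ell_2$. Along its orbits in $\ell_3$, the right derivative of the norm satisfies
\begin{equation}
\label{dissip}
\frac{d^+}{dt}\|y\|_2\le-\ep\|y\|_3+C_0\|y\|_2 .
\end{equation}
Let $\Pi$ be the projection onto the first $N\ge2C_0/\ep$ coordinates. The same computation shows that the semigroup of $\LC-C_0\Pi$ has norm at most $e^{-\ep t/2}$.

Suppose that $\LC$ has no eigenvalue with $\re\la\ge0$. Then $e^{t\LC}$ decays exponentially, by fact (c). Together with \eqref{dissip}, this gives $\varkappa>0$ such that the norm
\[
\|y\|_*=\sup_te^{\varkappa t}\|y(t)\|_2+\int_0^\infty e^{\varkappa t}\|y(t)\|_3\,dt
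\]
of every orbit of $e^{t\LC}$ is $O(\|y(0)\|_2)$. By \eqref{bilinear},
\[
\Big\|\int_0^te^{(t-s)\LC}Q(y,z)(s)\,ds\Big\|_*\lesssim\|y\|_*\|z\|_* .
\]
For small $\|y(0)\|_2$ the contraction principle now gives the required solution. The same estimate on short intervals gives uniqueness. The yield stays close to its positive stationary value, so $x_k(t)\ge0$ by induction on $k$. It remains to exclude the eigenvalues.

\emph{Step 2: the characteristic equation.} We use the Bernstein transform, as is standard for the additive kernel \cite{MP}. Put
\[
W(s)=\ep+c\sum_kx_k(1-e^{-ks}),\qquad \chi(s)=1-e^{-s},\qquad F(s)=s-\chi(s),
\]
and let $\ga=\al+c$ and $\zeta=c(\al+\ph)=\ga^2/4+cq$. For states of unit mass the kinetic equations read $\partial_tW=WW'-\ga W+\zeta\chi+\al\ep$. In the stationary state,
\begin{equation}
\label{Wstat}
WW'=\ga W-\zeta\chi-\al\ep .
\end{equation}

Let $\LC y=\la y$ with $y\ne0$ and $\re\la\ge0$. The mass balance gives $(\la+\al)\sum_kky_k=0$, so $y$ has zero mass. The bounded function $Y(s)=c\sum_ky_k(1-e^{-ks})$ therefore satisfies
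\[
\la Y=(WY)'-\ga Y+\tau\chi,\qquad Y(0)=0,
\]
with a constant $\tau$. Define $s(a)$ by $ds/da=W(s)$ and $s(0)=0$. Since $F'=\chi$,
\[
\frac{d}{da}\big(e^{-(\la+\ga)a}WY\big)=-\tau e^{-(\la+\ga)a}\frac{d}{da}F(s(a)).
\]
If $\tau=0$, then $Y=0$, which is impossible. Integrating over $(0,\infty)$ and then by parts, we obtain
\begin{equation}
\label{char}
\int_0^\infty e^{-\la a}\psi(a)^2\,da=0,\qquad \psi(a)=e^{-\ga a/2}h(s(a)),\quad h=\sqrt F .
\end{equation}
Here $\psi(a)\asymp a$ near $0$, and $\psi'/\psi\to-\ga/2$ at infinity. Put $B=-h''/h$. By \eqref{Wstat} and $\chi=2hh'$,
\[
\Omega:=\psi''/\psi=\ga^2/4-BW^2-2\zeta h'^2-\al\ep h'/h ,
\]
which tends to $\ga^2/4$ at infinity. By Lemma \ref{lemzeros}, equation \eqref{char} is impossible if $d\Omega/ds>0$.

\emph{Step 3: monotonicity of $\Omega$.} We have $B=\Lambda/(4F^2)$ with $\Lambda=\chi^2-2Fe^{-s}$. Since $\Lambda(0)=0$ and $\Lambda'=2Fe^{-s}$, the function $B$ is positive. The function $F^2e^{-s}/\chi$ vanishes at $0$ and has derivative less than $\Lambda'$, because $e^{-s}/\chi$ decreases. So it is less than $\Lambda$, which means that $B'<0$. Thus $\kappa=-\chi B'/B$ is positive. Near $0$ the function $sB(s)$ is analytic, with value $1/3$ at $0$, so $\kappa=1+O(s)$.

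Differentiate $\Omega$, using \eqref{Wstat} and $(h'/h)'<0$. With $R=W/\chi$,
\[
\frac{d\Omega}{ds}=-B'W^2-2\ga BW+4\zeta B\chi+\al\ep\big(2B-(h'/h)'\big)
>B\chi\,\big(\kappa R^2-2\ga R+4\zeta\big).
\]
We show that the last bracket is positive for small $\ep$. By \eqref{yield}, $4\zeta-\ga^2=4cq$ is positive and of order $(\log\ep)^{-2}$. For $s\le\sqrt\ep$ this gives $4\zeta\kappa>\ga^2$, so the quadratic in $R$ has no real roots.

For $s\ge\sqrt\ep$, split the sum defining $W$ at $n=\lfloor K^{3/4}\rfloor$. The term $\ep$ and the sizes $k>n$ contribute at most $(\ep+c/n)/\chi=o(1)$ to $R$. For $k\le n$ we use $(1-e^{-ks})/\chi\le k$, except for $k=2$, where this ratio equals $2-\chi$. By \eqref{zipfbounds},
\[
R\le c(1-u_n)-cx_2\chi+o(1)=\ga/2-cx_2\chi(s)+o(1),
\]
uniformly in $s\ge\sqrt\ep$ as $\ep\to0$. The equation $f_2=0$ shows that $x_2$ is bounded below uniformly in $\ep$. Where $R\le\ga/2$, the bracket is positive because $4\zeta>\ga^2$. Elsewhere we must have $s\le1$ and $R=\ga/2+o(1)$, and then it is positive because $\inf_{(0,1]}\kappa>0$.
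\end{proof}

\section{Appendix}

\subsection{Standard facts}

(a) \emph{The Choquet--Deny theorem} \cite{CD}. Let $a_j\ge0$, $j\ge1$, be summable, with $a_1>0$. Every bounded sequence $(z_i)_{i\in\mathbf Z}$ with $\sum_ja_j(z_{i-j}-z_i)=0$ for all $i$ is constant.

(b) \emph{The Miyadera--Voigt theorem} (\cite{EN}, Section III.3). Let $\mathcal A$ generate a strongly continuous semigroup, and let $\mathcal B$ be bounded on $D(\mathcal A)$ with the graph norm. Suppose that $\int_0^{t_0}\|\mathcal Be^{t\mathcal A}y\|\,dt\le\rho\|y\|$ on $D(\mathcal A)$ for some $t_0>0$ and $\rho<1$. Then $\mathcal A+\mathcal B$, with domain $D(\mathcal A)$, generates a strongly continuous semigroup.

(c) \emph{Compact perturbations} (\cite{EN}, Section IV.2). Let $\mathcal A$ generate a strongly continuous semigroup that decays exponentially in operator norm, and let $\mathcal K$ be compact. If $\mathcal A+\mathcal K$ has no eigenvalue with $\re\la\ge0$, then its semigroup also decays exponentially.

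\subsection{Zeros of the Laplace transform of a squared ground state}

P\'olya \cite{Po} located the zeros of transforms of monotone functions. In the following analogue, monotonicity is required of the potential instead of the function.

\begin{lemma}
\label{lemzeros}
Let $\psi\in C^3(0,\infty)$ be positive, with $\psi(a)\asymp a$ near $0$, and let $\psi'/\psi$ have a finite negative limit at infinity. Suppose that $\Omega=\psi''/\psi$ is bounded at infinity and that $\Omega'>0$. Then $\int_0^\infty e^{-\la a}\psi(a)^2\,da\ne0$ whenever $\re\la\ge0$.
\end{lemma}

\begin{proof}
We may assume $\la\ne0$. Let $\sigma=\re\la$, $P=\psi^2$ and $\EC=\psi'^2-\Omega\psi^2$. Then $\EC'=-\Omega'P$, and $\EC=O(P)$ at infinity. So $\EC$ is positive and decreasing. Also $(P'/P)'=-2\EC/P$. Put
\[
I(a)=\int_a^\infty e^{-\la(t-a)}P(t)\,dt,\qquad J=I'-IP'/P .
\]
Then
\[
I'=\la I-P,\qquad J'=\la J+2\EC I/P .
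\]
Consider the function
\[
G=\frac{4|I|^2}{P}+4\re\frac I\la-\frac{|J|^2}{\EC}.
\]
Its terms are differentiated by the formulas
\[
\Big(\frac{|I|^2}P\Big)'=\frac{\re(\bar IJ)+\sigma|I|^2}{P}-\re I,\qquad
\Big(\re\frac I\la\Big)'=\re I-\frac{\sigma P}{|\la|^2},
\]
\[
\Big(\frac{|J|^2}{\EC}\Big)'=\frac{2\sigma|J|^2}{\EC}+\frac{4\re(\bar IJ)}P+\frac{\Omega'P|J|^2}{\EC^2}.
\]
Combining them, we obtain
\begin{equation}
\label{monot}
G'-2\sigma G=-\frac{4\sigma}P\Big|I+\frac P{\bar\la}\Big|^2-\frac{\Omega'P|J|^2}{\EC^2}\le0 .
\end{equation}

At infinity $I$ and $J$ are $O(P)$, so the equation for $J$ gives, for large $a$,
\[
|J(a)|\lesssim\int_a^\infty\EC\le\sqrt{\EC(a)}\int_a^\infty\sqrt{\EC}.
\]
Hence $G(a)\to0$ as $a\to\infty$. The function $J$ does not vanish identically, since otherwise $I$ and $P$ would. By \eqref{monot}, $e^{-2\sigma a}G$ is therefore non-increasing and not constant, with limit $0$. So $G$ is bounded below by a positive constant near $a=0$.

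If $I(0)=0$, however, then $I(a)=O(a^3)$ while $P(a)\asymp a^2$. This gives $\limsup_{a\to0}G(a)\le0$, a contradiction.
\end{proof}

\end{document}
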